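# Sample sizes for threshold networks and the entropy of credit assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constant factors, the number of examples needed to learn a layered feedforward threshold network. The depth, the pattern of connections between layers and the set of output nodes are arbitrary; we require only that layers which feed other layers have at least logarithmic width. The answer is $\Theta((W(1+K)+\log(1/\delta))/\epsilon)$. Here $W$ is the number of weights, and $K$ is a conditional entropy measuring the doubt about which node caused an error, given the output at which it first appears. The upper bound holds for every architecture and extends to arbitrary Boolean-valued activation functions, for which it is also best possible.

## 1. Introduction

The starting point of this paper is the work of Shawe-Taylor and Anthony [21], who extended the results of Baum and Haussler [3] to networks with several outputs. For a feedforward threshold network with $n$ computation nodes and $W$ weights they showed that, at fixed confidence,

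$$O\left(\frac W\epsilon\log n\log\frac1\epsilon\right)$$

examples suffice to predict the whole output vector with error at most $\epsilon$. This bound takes no account of which nodes are outputs. They suggested that the information supplied by further outputs is offset by the need to predict them, and left open whether either logarithm is necessary. Behind both remarks lies the question of how the sample size depends on the architecture and on the choice of outputs.

For one output, Maass [15] and Sakurai [19] found families of networks with Vapnik–Chervonenkis (VC) dimension of order $W\log W$. For wider classes of architectures there are lower bounds which leave a logarithmic gap [2, 22]. The factor $\log(1/\epsilon)$ can be avoided if the learner need not return a network of the same architecture. This was proved by Hanneke [11] for one output, and in [1, 18] for larger ranges. These results give the general bound $O((W/\epsilon)\log n)$.

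A parallel line of work concerns learning when all intermediate steps of a computation are observed [12, 14]. A theorem of Li [14] implies that $O(W/\epsilon)$ examples suffice if every node is an output. Li names partial observation as a direction for further work. We know of no general answer between the two extremes of one visible node and all nodes visible.

To see what to expect, suppose that a network gives a wrong answer, and let $o$ be the first wrong output in the order of computation. The fault lies with $o$ or with a hidden node which reaches $o$ through hidden nodes alone. Call this set of suspects the *cone* $A_o$. Deciding among them is the credit assignment problem [16], and one might guess that $\log n$ should be replaced by the logarithm of the size of a cone. This guess can be far too large when cones overlap.

The correct quantity is an entropy. Choose a weight uniformly at random and let $V$ be the node to which it belongs. Put

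$$K=\max H(V\mid U),$$

where the maximum is over all random outputs $U$, jointly distributed with $V$, such that $V\in A_U$. Our main result, theorem 5.1, is that the optimal sample size is

$$\Theta\left(\frac{W(1+K)+\log(1/\delta)}{\epsilon}\right)$$

for every layered architecture of width at least $100\lceil\log_2W\rceil$ and every choice of outputs. The layers may be joined in any acyclic pattern, the inputs may be real or Boolean, and the constants do not depend on the depth. Logarithmic width is necessary. To our knowledge the result is new in this generality even for one output.

Section 2 collects what we need from the theory of probably approximately correct (PAC) learning, and section 3 proves the upper bound. Section 4 gives a matching lower bound for general activation functions, and section 5 does so for threshold networks. Section 6 treats the stronger requirement of [21] that every network consistent with the sample should generalize. We end with some open questions.

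## 2. PAC learning with several outputs

Throughout, $\log$ is to base 2, all implied constants are absolute, $0<\epsilon\le1/8$ and $0<\delta\le1/100$. We adopt the usual measurability conventions.

Let $F$ be a set of functions from $X$ to a finite set $Y$. A learner receives $m$ independent inputs from an unknown distribution, labelled by an unknown target in $F$. The *error* of a hypothesis is the probability that it differs from the target on a further input.

Let $m_{\rm opt}$ be the least $m$ for which some learner achieves error at most $\epsilon$ with probability at least $1-\delta$, for every distribution and target. Its hypothesis need not belong to $F$. Let $m_{\rm con}$ be the least $m$ for which, with probability at least $1-\delta$, every member of $F$ consistent with the sample has error at most $\epsilon$, again for every distribution and target. Thus $m_{\rm opt}\le m_{\rm con}$.

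Sauer's lemma [20] states that a Boolean-valued class of VC dimension at most $d$ has at most $(em/d)^d$ restrictions to $m\ge d$ points. We also quote three theorems.

**Theorem 2.1** ([21, theorem 3.2] with $\gamma=1$). *Suppose that $F$ has at most $\Delta(m)$ restrictions to any $m$ points. The probability that some member of $F$ is consistent with a sample of size $m$ and has error greater than $\epsilon$ is at most $4\Delta(2m)e^{-\epsilon m/4}$.*

The *DS dimension* of $F$ [7] is the largest $m$ for which there are $x_1,\dots,x_m$ and a non-empty set $\Phi$ of vectors $(f(x_1),\dots,f(x_m))$, $f\in F$, with the following property. For each $y\in\Phi$ and each $i$, some member of $\Phi$ differs from $y$ in coordinate $i$ and nowhere else.

**Theorem 2.2** ([18, corollary 1.1]). *If $F$ has DS dimension $D$, then $m_{\rm opt}=O((D+\log(1/\delta))/\epsilon)$.*

Following Natarajan [17], a set of inputs is *N-shattered* if two distinct labels can be attached to each of its points so that $F$ realizes every choice among them. Learning on such a set includes learning an arbitrary Boolean function on it, so the classical lower bounds apply.

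**Theorem 2.3** ([4, 8]). *If $F$ N-shatters $D\ge2$ points, then $m_{\rm opt}=\Omega((D+\log(1/\delta))/\epsilon)$.*

Now let $Y=\{0,1\}^t$. Let $G$ be a class of Boolean-valued functions $g(x,u)$, where $u$ is a binary string of length less than $t$. Each $g$ *generates* a function $x\mapsto y_1\dots y_t$ by the rule $y_k=g(x,y_1\dots y_{k-1})$. That the generated class can be learned at the rate given by the dimension of $G$ is due to Li [14]. We include a short proof of the form we need; its final dimension count is that of [18].

**Proposition 2.4.** *If $G$ has VC dimension $D$, then the class it generates has DS dimension at most $2D$.*

*Proof.* Take $x_1,\dots,x_m$ and $\Phi$ as in the definition. For a string $u$, let $\chi_{i,u}$ be the function on $\Phi$ indicating that coordinate $i$ begins with $u$. The products $\prod_i\chi_{i,u_i}$ span all real functions on $\Phi$, since they include the indicators of points. We claim that the products with at most $D$ non-empty strings already span.

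Suppose that $u_i$ is non-empty exactly for $i\in I$, where $|I|>D$. Let $u_i'$ be $u_i$ without its last bit. Some pattern $(a_i)_{i\in I}$ is not realized by $G$ on the points $(x_i,u_i')$. Hence

$$\prod_{i\in I}\chi_{i,u_i'a_i}=0\quad\text{on }\Phi.$$

Each factor equals either $\chi_{i,u_i}$ or $\chi_{i,u_i'}-\chi_{i,u_i}$. Expanding, we express $\prod_i\chi_{i,u_i}$ as a linear combination of products whose strings have smaller total length. The claim follows by induction.

Choose a basis of $|\Phi|$ products, each with at most $D$ non-empty strings. For each $i$, the classes of vectors in $\Phi$ which agree outside coordinate $i$ all have size at least two. The products with $u_i$ empty are constant on these classes, so at most $|\Phi|/2$ of them are in the basis. Counting non-empty strings gives $m|\Phi|/2\le D|\Phi|$. □

## 3. An upper bound for every architecture

An *architecture* is a directed acyclic graph whose sources are the input nodes and whose other $n$ nodes are computation nodes. A set $O$ of $t\ge1$ computation nodes is designated as outputs, and the rest are *hidden*. Outputs may feed other nodes. We assume that every hidden node has a path to an output.

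Each computation node $v$ applies to the values of its parents a $\{0,1\}$-valued function, chosen from a class of VC dimension at most $d_v$, where $d_v\ge1$. A choice at every node is a *state*. We put $W=\sum_vd_v$ and let $F$ be the class of functions into $\{0,1\}^O$ computed by the states.

In a *threshold network*, each node has value 1 exactly when an adjustable affine function of its parents is positive. In this case we take $d_v$ to be the number of parents plus one, so that $W$ counts weights and biases.

The *cone* $A_o$ consists of the output $o$ and all hidden nodes having a path to $o$ whose intermediate nodes are hidden. Every computation node lies in some cone. Let $V$ be a random node with $\Pr(V=v)=d_v/W$. The *credit assignment entropy* is

$$K=\max\{H(V\mid U):\ U\text{ takes values in }O\text{ and }V\in A_U\}.$$

Clearly $0\le K\le H(V)\le\log n$. The difference $H(V)-K$ is the least possible mutual information between $V$ and a cone containing it. This is Körner's entropy [13], in its form for general set systems [5].

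**Lemma 3.1.** *If positive numbers $q_v$ satisfy $\sum_{v\in A_o}q_v\le1$ for every $o$, then $WK\le\sum_vd_v\log(1/q_v)$.*

*Proof.* Gibbs' inequality gives $H(V\mid U=o)\le\mathbb E[\log(1/q_V)\mid U=o]$. Now average over $o$. □

List the outputs in topological order as $o_1,\dots,o_t$. For a state $\omega$ and a string $u$ of length $k-1$, let $g_\omega(x,u)$ be the value of $o_k$ on input $x$ when $o_1,\dots,o_{k-1}$ are clamped to $u$. Computing this value requires evaluating only the nodes of $A_{o_k}$. The class $G$ of these functions generates $F$.

**Lemma 3.2.** *The VC dimension of $G$ is at most $W(2K+5)$.*

*Proof.* Suppose that $m$ points $(x,u)$ are shattered, of which $m_o$ ask for the value of $o$. For each computation node $v$ fix an output $o(v)$ whose cone contains it. Put

$$b_o=m_o+\sum_{v:\,o(v)=o}d_v,\qquad M_v=\sum_{o:\,v\in A_o}b_o .$$

Then $\sum_ob_o=m+W$ and $M_v\ge d_v$. Node $v$ is evaluated on at most $M_v$ of the points.

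Consider the nodes in topological order. A hidden parent of $v$ belongs to every cone containing $v$, and the values of its other parents are specified by the point. So once the values of earlier nodes have been fixed wherever they are evaluated, the arguments of $v$ are fixed wherever it is evaluated. Sauer's lemma gives

$$m\le\sum_vd_v\log\frac{eM_v}{d_v}.\tag{1}$$

Define $U$ by $\Pr(U=o\mid V=v)=b_o/M_v$ for $v\in A_o$. Comparing the law of $U$ with the distribution $b_o/(m+W)$, Gibbs' inequality gives

$$I(V;U)\le\mathbb E\log\frac{b_U/M_V}{b_U/(m+W)}=\mathbb E\log\frac{m+W}{M_V}.$$

Since $H(V)=\mathbb E\log(W/d_V)$, it follows that

$$K\ge H(V)-I(V;U)\ge\mathbb E\log\frac{M_V}{d_V}-\log\left(1+\frac mW\right).$$

Write $z=m/W$. By (1), $z\le K+\log e+\log(1+z)$. Using $\log(1+z)\le1+z/2$, we obtain $z\le2K+5$. □

Proposition 2.4 and theorem 2.2 now give the following.

**Theorem 3.3.** *For every architecture, $F$ has DS dimension at most $W(4K+10)$, and*

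$$m_{\rm opt}=O\left(\frac{W(1+K)+\log(1/\delta)}\epsilon\right).$$

## 4. Lower bounds for general activation functions

The lower bounds store information in the identity of the node which responds to an input. This idea is taken from Maass's construction [15]; see also [9] for unions of concepts. We use it in the following form.

A *table* $\tau$ has $k_\tau\ge1$ *cells*, of which $l_\tau$ are *live*. Put $g_\tau=\lceil\log(k_\tau+1)\rceil$, and give the cells $c$ distinct non-empty sets $S_c\subseteq\{1,\dots,g_\tau\}$. The *points* of the table are the triples $(\tau,\xi,\alpha)$ with $1\le\xi\le k_\tau$ and $1\le\alpha\le g_\tau$. A *setting* gives each live cell of each table $\tau$ a value in $\{0,\dots,k_\tau\}$. It *covers* $(\tau,\xi,\alpha)$ if some live cell $c$ of $\tau$ has value $\xi$ and $\alpha\in S_c$.

**Lemma 4.1.** *Suppose that a family of tables has $p=\sum_\tau k_\tau g_\tau$ points and that $\sum_\tau l_\tau g_\tau\ge p/2$. Then the covered sets shatter at least $p/100$ points.*

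*Proof.* Consider settings in which the live cells of each table have distinct values. Such a setting is determined by the set it covers, because the sets $S_c$ are distinct and non-empty. For one table, the number of these settings is

$$(k+1)k\cdots(k+2-l)\ge((k+1)!)^{l/(k+1)}\ge(k+1)^{l/2}\ge2^{lg/4}.$$

There are therefore at least $2^{p/8}$ covered sets. A class of VC dimension less than $p/100$ has at most $(100e)^{p/100}<2^{p/8}$ members. □

**Theorem 4.2.** *Take any graph in which some real input is a parent of every computation node, any set of outputs, and any positive integers $d_v$ with $W\ge800$. There are classes of activation functions, of VC dimension at most $d_v$ at node $v$, for which*

$$m_{\rm opt}=\Omega\left(\frac{W(1+K)+\log(1/\delta)}\epsilon\right).$$

*Proof.* We use a greedy covering, as in the minimum-entropy set cover problem [10]. Give each node $v$ a supply of $d_v$ tokens. While tokens remain, choose an output whose cone contains the most nodes with a token. Make those nodes the cells of a new table, all live, and take one token from each. We say that this table *belongs* to the chosen output.

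Let $k_v$ be the size of the last table containing $v$. The sizes do not increase, so all $d_v$ tables containing $v$ have size at least $k_v$.

List the nodes of a cone in reverse order of losing their last token. At the start of the round in which the $j$th of them lost its last token, at least $j$ nodes of the cone had tokens. That node therefore has $k_v\ge j$. Hence $q_v=1/(2k_v^2)$ satisfies lemma 3.1, and the total number $p$ of points satisfies

$$W(1+K)\le\sum_vd_v(2+2\log k_v)\le4\sum_vd_v\log(k_v+1)\le4p.$$

Encode the points by distinct values of the common input, and let all nodes give 0 on other values. The state of $v$ consists of its values in the $d_v$ tables containing it. On $(\tau,\xi,\alpha)$, a hidden node gives 1 if it covers this point as a cell of $\tau$, or if some hidden parent gives 1. An output does the same when $\tau$ belongs to it, and otherwise gives 0.

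Within one table, different values of a cell cover disjoint sets. A set of arguments shattered by the class at $v$ therefore contains at most one argument from each table containing $v$, and no others. This class has VC dimension at most $d_v$.

On a point of a table belonging to $o$, output $o$ indicates whether the point is covered, and all other outputs are 0. By lemma 4.1, at least $W(1+K)/400\ge2$ points are N-shattered. Apply theorem 2.3. □

## 5. Sample sizes for layered threshold networks

An architecture is *layered* if its nodes are partitioned into layers so that nodes in the same layer have the same parents and the same children. Two layers are then either completely connected or not connected. The graph of layers can be any acyclic graph, and a layer may contain both hidden and output nodes. The *width* is the least size of a layer which has children. Layers without children may have any size.

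**Theorem 5.1.** *For every layered threshold network of width at least $100\lceil\log W\rceil$, with any set of outputs and with real or Boolean inputs,*

$$m_{\rm opt}=\Theta\left(\frac{W(1+K)+\log(1/\delta)}\epsilon\right).$$

It remains to prove the lower bound. In contrast with theorem 4.2, a node now sees only its parents, and must store its values in its weights. Those parents may also serve other layers with quite different numbers of weights. We handle this by a random system of addresses which serves all layers at once.

Fix an integer $r\ge\log W$ and suppose that the width is at least $100r$.

*Roles of the nodes.* In each layer with children, of size $N$ say, select $6r$ *bus nodes* and $\lceil N/8\rceil$ *address nodes*. Together they number less than $N/4$. In a computation layer take them all from the more numerous kind, hidden or output. The remaining computation nodes are *spare*. In every layer, at least half the hidden nodes and at least half the outputs are spare.

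In each layer with a hidden node choose a spare hidden node as its *relay*. In each layer with an output choose a spare output as its *reporter*.

Call a hidden node *rich* if its layer has $h\ge8$ hidden nodes, and *poor* otherwise. In a layer with $h\ge8$, form as many disjoint pairs as possible from the spare hidden nodes other than the relay. There are at least $h/4-1\ge h/8$ pairs, and these will be the cells. Nodes in a layer have equal $d_v$, and every layer with a hidden node has children, so

$$\sum_{v\text{ poor}}d_v\le\frac{7W}{100r}.\tag{2}$$

*Addresses.* Give each address node an independent uniformly random label in $\{0,1\}^r$. A computation node $v$ has $a\ge(d_v-1)/8\ge d_v/16$ address parents. Define its *scale* by $i(v)=\lfloor\log a\rfloor$. Then

$$3\le i(v)<r,\qquad 2^{i(v)}\ge d_v/32.\tag{3}$$

A string $\beta$ of length $i(v)$ is *live* for $v$ if it is a prefix of the label of an address parent. In that case choose one such parent and call it $a(v,\beta)$. Each string is live with probability at least $1-1/e>1/2$. Scale and liveness depend only on the layer, so they are also defined for cells.

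*Queries.* A *query* is a tuple $(\gamma,i,\beta,\xi,\alpha)$ with

$$\gamma\in\{0,1\}^r,\quad 0\le i<r,\quad \beta\in\{0,1\}^i,\quad 1\le\xi<2^r,\quad 1\le\alpha\le r.$$

Its *code* has $6r$ bits. It contains $\gamma$, the binary digits of $\xi$, and indicator vectors of length $r$ for $i$ and $\alpha$. It also contains bits $e_{j,b}$, for $1\le j\le r$ and $b\in\{0,1\}$, where $e_{j,b}=0$ exactly when $j\le i$ and $\beta_j\ne b$. Thus $\beta$ is a prefix of a label $\lambda$ exactly when $e_{j,\lambda_j}=1$ for all $j$.

We arrange that, on a query, the bus nodes of each layer hold its code, and each address node indicates whether $\beta$ is a prefix of its label. For input layers this specifies the Boolean input representing the query, unused inputs being 0. In a computation layer, bus nodes copy the bus of a parent layer, and address nodes compute conjunctions of its bits. These are threshold functions.

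*Firing.* Give the outputs distinct names in $\{0,1\}^r$. Suppose that each cell $c$ has a name $\gamma_c\in\{0,1\}^r$, a set $S_c\subseteq\{1,\dots,r\}$, and a non-negative integer value $\theta(c,\beta)$ for each live $\beta$. We say that $c$ *fires* on a query if

$$\gamma=\gamma_c,\quad i=i(c),\quad \beta\text{ is live for }c,\quad\alpha\in S_c,\quad\xi=\theta(c,\beta).$$

**Lemma 5.2.** *There is a state in which, on every query, bus and address nodes behave as above, each reporter $o$ indicates whether some cell in $A_o$ fires, and all other spare outputs are 0. There is also such a state with the reporters masked, meaning that reporter $o$ gives 0 unless $\gamma$ is its name.*

*Proof.* Fix a cell $c$. Let $\pi$ be the Hamming distance between $\gamma$ and $\gamma_c$, plus the indicators of $i\ne i(c)$ and of $\alpha\notin S_c$. Both $\pi$ and $\xi$ are affine functions of the code. Writing $z_a$ for the value of node $a$, let the two nodes $c^+,c^-$ of the cell test

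$$\sum_{\beta'\text{ live}}\theta(c,\beta')z_{a(c,\beta')}-\xi\pm\tfrac12-Z\pi>0,$$

where $Z$ exceeds the sum of the values of $c$. If $\pi\ge1$, both nodes give 0. If $\pi=0$, the sum over $\beta'$ equals $\theta(c,\beta)$ when $\beta$ is live and equals 0 otherwise. Since $\xi\ge1$, the difference $z_{c^+}-z_{c^-}$ indicates whether $c$ fires.

The *signal* of a layer is the value of its relay plus the sum of these differences over its cells. A layer without hidden nodes has signal 0. Let every relay and reporter test whether the sum of the signals of its parent layers is positive.

Signals are non-negative. By induction, this sum is positive at a layer $\Lambda$ exactly when a cell fires in some earlier layer having a path to $\Lambda$ whose intermediate layers all contain hidden nodes. For a reporter $o\in\Lambda$, these are exactly the cells in $A_o$.

To mask $o$, subtract a sufficiently large multiple of the Hamming distance between $\gamma$ and its name. Make all unused nodes constantly 0. □

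A *block partition* is a partition of the rich nodes into blocks, each consisting of the hidden nodes of some layers of a common scale. Each block has a name in $\{0,1\}^r$, which its cells inherit, and blocks of equal scale have different names. Let $N_v$ be the number of nodes in the block of $v$, and put

$$T=\sum_{v\text{ rich}}d_v\log N_v.$$

A layer with $N\ge r$ nodes, $h$ of them hidden, satisfies $h\log r\le h\log h+h\log(N/h)\le h\log h+N$. Multiplying by $d_v$ and summing over the layers with rich nodes gives

$$\sum_{v\text{ rich}}d_v\log r\le T+W.\tag{4}$$

**Lemma 5.3.** *For any block partition, the labels and the sets $S_c$ can be chosen so that there is a set $Q$ of $\Omega(T)$ queries with the following properties. Each query in $Q$ has the name and scale of a block. For every $Q'\subseteq Q$ there are values $\theta(c,\beta)\le n/2$ such that $Q'$ is exactly the set of queries in $Q$ on which some cell fires.*

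*Proof.* For a block of scale $i$ with $k\le n/2$ cells, put $g=\lceil\log(k+1)\rceil\le r$ and give its cells distinct non-empty subsets of $\{1,\dots,g\}$. For each $\beta\in\{0,1\}^i$ form a table from these cells, a cell being live if $\beta$ is live for it. Identify the points of the table with the queries $(\gamma,i,\beta,\xi,\alpha)$, where $\gamma$ is the name of the block. A point is covered exactly when some cell fires on it.

Each cell of each table is live with probability at least $1/2$. Some choice of labels therefore satisfies the hypothesis of lemma 4.1. A block with $N\ge8$ nodes has $k\ge N/8$ and $g\ge\log(1+N/8)\ge\frac13\log N$. By (3), the number of points is

$$p=\sum_{\text{blocks}}2^ikg\ge\sum_{v\text{ rich}}\frac{d_v}{32}\cdot\frac18\cdot\frac{\log N_v}3=\frac T{768}.$$

Lemma 4.1 supplies $Q$. □

*Proof of theorem 5.1.* Take $r=\lceil\log W\rceil$. All hidden nodes of a layer lie in the same cones, and all outputs of a layer have the same hidden nodes in their cones.

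For each scale, repeatedly choose a reporter whose cone contains the most unassigned rich nodes of that scale. Make those nodes a block, with the name of that reporter, and continue until none remain. This gives a block partition.

Fix a cone and a scale, and list the rich nodes of that scale in the cone in reverse order of assignment. As in theorem 4.2, the $j$th has $N_v\ge j$, so the sum of $N_v^{-2}$ over these nodes is less than 2. There are at most $r$ scales, and each cone contains one output. We may therefore apply lemma 3.1 with

$$q_v=\frac13\ \ (v\in O),\qquad q_v=\frac1{3n}\ \ (v\text{ poor}),\qquad q_v=\frac1{6rN_v^2}\ \ (v\text{ rich}).$$

Using (2), (4) and $\log n\le r$, we obtain

$$WK\le W\log6+\frac{7W}{100}+(T+W)+2T\le4W+3T.$$

Let $W_O=\sum_{o\in O}d_o$. By (2), $W\le W_O+T+7W/100$, so $W\le2(W_O+T)$. Hence

$$W(1+K)\le13(W_O+T).\tag{5}$$

We construct N-shattered sets for the two terms separately.

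For $T$, take $Q$ from lemma 5.3 and use the masked states of lemma 5.2. On a query in $Q$ bearing the name of reporter $o$, only cells of a block inside $A_o$ can fire. Output $o$ indicates whether one does. Every other output is a bus node, an address node or 0, and so does not depend on the values $\theta$. Thus $Q$ is N-shattered.

For $W_O$, choose the labels afresh. Consider the pairs $(o,\beta)$ in which $o$ is a spare output and $\beta$ is live for $o$. By (3), their expected number is at least $\max(4,W_O/128)$; fix labels giving at least this many. Given bits $\theta(o,\beta)$, let each spare output $o$ test that $\gamma$ is its name and that

$$\sum_{\beta'\text{ live}}\theta(o,\beta')z_{a(o,\beta')}>0.$$

This is a threshold function, by the masking used above. On the query with the name and scale of $o$, address $\beta$ and $\xi=\alpha=1$, output $o$ equals $\theta(o,\beta)$ and the other outputs do not depend on $\theta$. These queries are N-shattered.

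By (5), the larger of the two sets has $\Omega(W(1+K))$ points, and it has at least four. Theorems 2.3 and 3.3 complete the proof. □

The order of the width condition cannot be reduced. With a single layer of $w$ Boolean inputs there are only $2^w$ points, so $m_{\rm opt}=O((2^w+\log(1/\delta))/\epsilon)$ however large the rest of the network is. The formula therefore fails at width $\frac12\log W$.

With one output we have $K=H(V)$ and $G=F$, so lemma 3.2 and the proof above give the following.

**Corollary 5.4.** *Every single-output layered threshold network of width at least $100\lceil\log W\rceil$ has VC dimension $\Theta(\sum_vd_v\log(2W/d_v))$.*

We give two examples with several outputs. In both, all layers with children have $w\ge100\lceil\log W\rceil$ nodes.

First take a chain of $L$ computation layers in which every $k$th layer consists of outputs, where $k\ge2$ divides $L$. Each cone has at most $kw$ nodes, so $K\le\log(kw)$. Assigning the hidden nodes of each segment to one output gives $K\ge\frac12\log((k-1)w)$. At fixed confidence the sample size is thus $\Theta((W/\epsilon)\log(kw))$. The logarithm depends on the distance between observed layers, and not on the depth.

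Next take a chain of $L$ hidden layers feeding $L^2$ separate heads, each consisting of one hidden layer and one output. Every cone has at least $\sqrt{n/3}$ nodes. Nevertheless, lemma 3.1 with $q_v=1/(2Lw)$ on the chain and $q_v=1/(2w+2)$ on the heads gives $K\le\log w+3$. Letting $U$ depend only on the layer of $V$ gives $K\ge\frac12\log w$. For $w=\Theta(\log W)$ the sample size is $\Theta((W/\epsilon)\log\log W)$, whereas the sizes of the cones would suggest $(W/\epsilon)\log W$.

## 6. Sample sizes for consistent training

The guarantee in [21] applies to every network consistent with the sample. For general classes with many labels, this can require more examples than the best learner does [6]. Our construction measures the difference for networks. Put

$$\phi_v=d_v\log\frac W{\epsilon d_v}.$$

**Theorem 6.1.** *For every architecture,*

$$m_{\rm con}=O\left(\frac1\epsilon\Big(\sum_v\phi_v+\log\frac1\delta\Big)\right).$$

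*For every layered threshold network of width at least $100\lceil\log(W/\epsilon)\rceil$,*

$$m_{\rm con}=\Omega\left(\frac1\epsilon\Big(W+\sum_{v\text{ hidden}}\phi_v+\log\frac1\delta\Big)\right).$$

*Proof.* The upper bound is implicit in [3, 21]. By [21, lemma 4.1] and Sauer's lemma, for $m\ge W$ we may take $\Delta(2m)=\prod_v(2em/d_v)^{d_v}$. The inequality $\ln x\le x-1$, applied to $x=\epsilon m/(8W)$, gives

$$\ln\Delta(2m)\le\frac{\epsilon m}8+\sum_vd_v\ln\frac{16W}{\epsilon d_v}.$$

Now apply theorem 2.1.

For the lower bound, the terms $W$ and $\log(1/\delta)$ follow from theorem 5.1. Take $r=\lceil\log(W/\epsilon)\rceil$. By (2), the poor nodes contribute at most $W$ to the sum, so we may suppose that $W_R=\sum_{v\text{ rich}}d_v$ is positive.

Use the block partition with one block for each scale. The numbers $1/(rN_v)$ sum to at most 1. Gibbs' inequality and (4) give $\sum_{v\text{ rich}}d_v\log(W_R/d_v)\le2T+W$. Also $W_R\log(W/W_R)\le W$. Hence

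$$\sum_{v\text{ hidden}}\phi_v\le2T+W_R\log(1/\epsilon)+3W.$$

We treat the first two terms in turn, using the unmasked states of lemma 5.2. The target is the state in which all values $\theta$ are 0. Every cell lies in the cone of a reporter, so another of these states differs from the target exactly on the queries where some cell fires.

For the first term, take $Q$ from lemma 5.3. Spread probability $4\epsilon$ uniformly over $Q$, and put the rest on a query with $\xi=2^r-1>n/2$, where no cell fires. If $m\le|Q|/(32\epsilon)$, Markov's inequality shows that with probability at least $1/2$ at most $|Q|/4$ points of $Q$ are drawn. A state which errs exactly on the other points of $Q$ is consistent and has error at least $3\epsilon$. Thus $m_{\rm con}=\Omega(T/\epsilon)$.

For the second term we may assume $\epsilon\le1/16$, since otherwise it is $O(W)$. Put $k=\lfloor1/(8\epsilon)\rfloor\ge2$. Give all cells different names and put $S_c=\{1\}$. By (3), the labels can be chosen so that there are $R\ge W_R/512$ pairs $(c,\beta)$ with $\beta$ live for $c$. Each pair has the $k$ queries $(\gamma_c,i(c),\beta,\xi,1)$, $1\le\xi\le k$. Use the uniform distribution on all $Rk$ queries.

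Suppose $m\le\frac14Rk\ln k$. At least half the pairs receive at most $\frac12k\ln k$ draws. Condition on the numbers of draws. The events that the different queries of a pair are drawn are negatively associated. So a pair receiving $j\le\frac12k\ln k$ draws has all its queries drawn with probability at most

$$\left(1-(1-1/k)^j\right)^k\le(1-1/k)^k\le1/e.$$

The expected number of pairs with an undrawn query is therefore at least $0.3R$. As this number is at most $R$, it exceeds $R/8$ with probability at least $1/5$.

For each such pair set $\theta(c,\beta)$ to an undrawn value of $\xi$, and set the other values to 0. The resulting state is consistent and has error greater than $1/(8k)\ge\epsilon$. Hence $m_{\rm con}=\Omega((W_R/\epsilon)\log(1/\epsilon))$. □

The two bounds agree whenever the hidden nodes account for a fixed fraction of $\sum_v\phi_v$. In both examples of section 5, provided $w\ge100\lceil\log(W/\epsilon)\rceil$, they give $m_{\rm con}=\Theta((W/\epsilon)\log(n/\epsilon))$ at fixed confidence.

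## 7. Conclusions

For layered threshold networks of at least logarithmic width, the optimal number of examples per weight is of order $(1+K)/\epsilon$. The choice of outputs affects it only through $K$, the uncertainty which the outputs leave about the source of an error.

This also answers the question of [21] about the two logarithms for these networks. For the best learner, $\log(1/\epsilon)$ disappears and $\log n$ is replaced by $1+K$. If every consistent network is required to generalize, both logarithms can be necessary, but they enter as a sum and not as a product.

Several questions remain. We have no formula for threshold networks with layers of less than logarithmic width, and theorem 6.1 does not determine the contribution of output weights to $m_{\rm con}$. The learner of theorem 3.3 is not claimed to be efficient and need not return a network. Finally, it would be interesting to find the analogue of $K$ when error is measured by the fraction of incorrect outputs.
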